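# AN INERTIAL ALGORITHM FOR MONOTONE INCLUSIONS IN HILBERT SPACES WITH ALMOST OPTIMAL COMPLEXITY FOR EVERY BOUNDED NUMERICAL RANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $0\in Ax+Bx$ in a real Hilbert space, where $A$ is monotone and Lipschitz and $B$ is an arbitrary maximal monotone operator. Let $K\ni0$ be a compact convex subset of the closed right half-plane, symmetric about the real axis and normalized to have radius one, which contains the numerical ranges of the Jacobians of $A$. Let $g_K$ be its Green function. We construct an inertial Halpern-type method which needs no knowledge of $K$. If a solution exists, the method converges strongly to the solution nearest to its anchor. It reaches a residual of $\varepsilon$ times the initial distance after at most $g_K(-\varepsilon)^{-1-o(1)}$ evaluations of $A$ and of resolvents of $B$, uniformly in $K$. In infinite dimensions, every deterministic method needs at least $\frac19g_K(-\varepsilon)^{-1}-1$ evaluations in the worst case, even for affine $A$ and $B=0$. We also prove the strongly monotone counterparts of these bounds. Thus nonlinearity, the set-valued term and ignorance of $K$ together raise the worst-case cost by at most a subpolynomial factor.

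2020 *Mathematics Subject Classification.* 47H05, 47J25, 47A12, 65K15, 90C60.

*Key words and phrases.* Green function, inertial method, monotone operator, numerical range, oracle complexity, variational inclusion.

## 1. Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be monotone and Lipschitz, and let $B:H\to2^H$ be maximal monotone. Our subject is the variational inclusion

$$0\in Ax+Bx, \tag{1.1}$$

whose solution set we call $\Gamma$. It covers composite convex minimization, convex-concave saddle point problems and monotone variational inequalities. Splitting methods [19] approach (1.1) through evaluations of $A$ and of the resolvents $J_{\lambda B}=(I+\lambda B)^{-1}$. We call each such evaluation, with any $\lambda>0$, an *oracle call*.

Following Polyak [26] and Alvarez and Attouch [1], one tries to speed up these methods by adding a multiple of $x_n-x_{n-1}$ to the current iterate. Oyewole and Reich [24], working in reflexive Banach spaces, combine such a step with a forward-backward step and a Halpern anchor [13]. They make a point of keeping the momentum in its forward direction, and they support this choice by experiments. Their convergence theorem carries no rate. This leaves the question which motivates inertia in the first place: for which operators $A$ can (1.1) be solved faster, and by how much?

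Two cases are well understood. For general monotone Lipschitz operators, anchored methods reach a residual $\varepsilon$ in $O(1/\varepsilon)$ steps [7, 18], and this order is optimal [25]. For convex minimization, Nesterov's extrapolation [22] lowers the exponent from $1$ to $1/2$. Intermediate bounds are available when $A$ is supplied as the sum of a gradient and a monotone remainder which can be evaluated separately [8, 16], and for saddle point problems with weak coupling [29].

For linear equations there is a much finer theory. If the numerical range of the matrix lies in a compact convex set $K\subset\mathbb C$, then the best worst-case rate is determined by the Green function $g_K$ [5, 9, 10, 23]. Azizian et al. [3] brought this point of view to nonlinear games. Three obstacles separate it from problem (1.1).

(i) The nonlinear guarantees of [3] are local. Optimal linear methods do not in general remain fast globally, even when $K$ is a real segment [12, 17].

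(ii) Polynomial approximation does not accommodate a set-valued operator $B$.

(iii) The inertial parameters depend on $K$, which is rarely known.

We overcome all three at the price of a subpolynomial factor. We attach to every Lipschitz mapping a numerical range $W(A)$. Suppose that $W(A)\subset K$, where $K$ is normalized as in Definition 2.3, and put $N_K(\varepsilon)=1/g_K(-\varepsilon)$. Given an anchor $v$, and provided that $\Gamma\neq\emptyset$, one algorithm, the same for all $K$, finds $x$ with

$$\operatorname{dist}(0,Ax+Bx)\le\varepsilon\operatorname{dist}(v,\Gamma)$$

after at most

$$N_K(\varepsilon)\exp\Big(O\big(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\big)\Big)=N_K(\varepsilon)^{1+o(1)} \tag{1.2}$$

oracle calls (Theorem 3.6). The implied constant is absolute. If $\dim H=\infty$, no deterministic method can guarantee this accuracy with $N_K(\varepsilon)/9-1$ calls, even if it knows $K$, the mapping $A$ is affine and $B=0$ (Theorem 3.7). To our knowledge, global nonlinear bounds matching the linear ones were previously known only for special sets, such as segments, discs and half-discs, or under additional structure. Our results concern Hilbert spaces, and they use no result of [24].

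The upper bound has three ingredients. The first is a substitute for cyclic monotonicity which is valid for mappings that are not gradients. The second is a factorization of this inequality which makes it compatible with an arbitrary monotone $B$. The third is a recursion which follows the shape of $K$ across all scales.

Several tools are borrowed. Multipliers, exponential weights and the continuation argument come from absolute stability theory [6, 17, 20, 31]. The boundary value problem behind Lemma 3.2 is that of a Hall plate, which Wick [30] solved by conformal mapping. The argument on ladder heights in Lemma 2.7 follows Vigon [28]. Evaluating the two operators at different points is as in [2, 8], and related nested schemes for minimization appear in [14, 15]. The lower bound uses the classical technique of Nemirovsky [21].

Section 2 introduces the numerical range and constructs the inertial weights. Section 3 contains the algorithm and the complexity bounds. Applications and examples follow in Sections 4 and 5, and Section 6 lists what remains open.

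## 2. Preliminaries

The letter $c$ denotes a positive absolute constant whose value may change. Complexified inner products are linear in the first variable. We write $P_V$ for the metric projection onto $V$, $\operatorname{gra}B$ for the graph of $B$, and
$$\Sigma_\omega=\{re^{i\alpha}:r\ge0,\ |\alpha|\le\omega\}.$$

We use the following standard facts [4]. The sum of a maximal monotone operator and a monotone Lipschitz mapping on $H$ is maximal monotone. For $\mu>0$ and $v\in H$, the inclusion

$$0\in Ax+Bx+\mu(x-v) \tag{2.1}$$

has a unique solution $x_\mu$, and

$$\mu\|z-x_\mu\|\le\|Az+b+\mu(z-v)\|\qquad\text{for all }(z,b)\in\operatorname{gra}B. \tag{2.2}$$

If $\Gamma\ne\emptyset$, then $\|x_\mu-v\|\le\operatorname{dist}(v,\Gamma)$, and $x_\mu\to P_\Gamma v$ strongly as $\mu\to0$.

**Definition 2.1.** Let $A:H\to H$ be Lipschitz. A *compression* of $A$ is a mapping $V\ni x\mapsto P_VA(a+x)$, where $a\in H$ and $V$ is a finite-dimensional subspace. The *numerical range* $W(A)$ is the closed convex hull of the numbers $\langle T\varphi,\varphi\rangle$. Here $T$ is the Jacobian of a compression at a point of differentiability, and $\varphi$ is a unit vector of the complexification of $V$.

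**Remark 2.2.** If $A$ is Gâteaux differentiable, then $W(A)$ is the closed convex hull of the numerical ranges of the operators $A'(x)$. In general, Rademacher's theorem and mollification show that each compression is a uniform limit of smooth mappings whose Jacobians have numerical range in $W(A)$.

It follows that $A$ is monotone if and only if $W(A)\subset\Sigma_{\pi/2}$. The norm of a matrix is at most twice its numerical radius, so $A$ is $2$-Lipschitz whenever $W(A)$ lies in the unit disc. We also have $W(A+rI)=W(A)+r$. Finally, for $s>0$ and $a,y\in H$, the mapping $z\mapsto s^{-1}A(sz+a)-y$ has the same numerical range as $A$.

**Definition 2.3.** A compact convex set $K\subset\Sigma_{\pi/2}$ is *admissible* if it is symmetric about the real axis, $0\in K$ and $\max_{w\in K}|w|=1$. For $0<r,\mu\le1$, put

$$\alpha_K(r)=\max\{\arg w:w\in K,\ |w|=r\},\qquad \sigma(\omega)=\frac{\pi}{2\pi-2\omega},$$

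$$I_K(\mu)=\exp\int_\mu^1\sigma(\alpha_K(r))\frac{dr}{r},\qquad N_K(\mu)=\frac1{g_K(-\mu)}.$$

Here $g_K$ is the Green function of the complement of $K$ with pole at infinity.

If $A$ is monotone and $1$-Lipschitz, then $\operatorname{conv}(W(A)\cup\{0,1\})$ is admissible. Thus every problem (1.1) is covered after division by a Lipschitz constant. The function $\alpha_K$ is nonincreasing, because $K$ is convex and contains $0$. On $[0,\pi/2]$ we have $1/2\le\sigma\le1$ and $0<\sigma'\le2/\pi$. In particular, $\mu^{-1/2}\le I_K(\mu)\le\mu^{-1}$.

For $0<\mu\le1/4$ we write

$$\ell=\log_2\frac1\mu,\qquad M=\Big\lceil\sqrt{\ell/\log_2\ell}\,\Big\rceil,\qquad q=\mu^{-1/M},\qquad \mathcal E(\mu)=\exp\sqrt{\ell\log\ell}. \tag{2.3}$$

Both $q$ and $\ell^M$ are at most $\mathcal E(\mu)^c$.

We recall some potential theory [27]. Extended by zero on $K$, the function $g_K$ is continuous and subharmonic on $\mathbb C$. It decreases when $K$ increases. Up to an additive constant, it equals $\int\log|z-w|\,d\nu_K(w)$, where the equilibrium measure $\nu_K$ is a probability measure on $K$ which is invariant under conjugation. Every polynomial $P$ of degree at most $n$ satisfies the Bernstein–Walsh inequality

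$$|P(z)|\le e^{ng_K(z)}\max_K|P|. \tag{2.4}$$

**Lemma 2.4.** *Let $K$ be admissible. Then*

(i) *$\max_{|z|\le r}g_K(z)=g_K(-r)$ and $g_K(-3r)\le9g_K(-r)$ for all $r>0$;*

(ii) *$I_K(\mu)\le\mathcal E(\mu)^cN_K(\mu)$ for $0<\mu\le1/4$.*

*Proof.* Since $g_K(0)=0$, pairing $w$ with $\bar w$ gives

$$g_K(z)=\frac12\int\log\Big|1+\frac{z^2-2z\operatorname{Re}w}{|w|^2}\Big|\,d\nu_K(w).$$

As $\operatorname{Re}w\ge0$, the integrand is largest on $\{|z|\le r\}$ at $z=-r$. The second claim in (i) follows from $\log(1+9s)\le9\log(1+s)$ for $s\ge0$.

Let $0<r\le1$ and $\alpha=\alpha_K(r)$. Consider the sector $\{|z|<r,\ |\arg z|>\alpha\}$. The function $g_K$ vanishes on its two radii and is at most $g_K(-r)$ on its arc. The mapping $z\mapsto(-z/r)^{\sigma(\alpha)}$ takes the sector onto the right half of the unit disc. There the harmonic measure of the arc at $s\in(0,1)$ is $\frac4\pi\arctan s\le2s$. Hence

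$$g_K(-r/q)\le2q^{-\sigma(\alpha_K(r))}g_K(-r).$$

Comparison with a unit segment in $K$ issuing from $0$ gives $g_K(-1)\le\log(3+\sqrt{10})<2$. By the monotonicity of $\alpha_K$,

$$\sum_{j=0}^{M-1}\sigma(\alpha_K(q^{-j}))\log q\ge\log I_K(\mu)-\log q.$$

Taking $r=1,q^{-1},\dots,q^{1-M}$, we obtain $g_K(-\mu)\le2^{M+1}q/I_K(\mu)$. □

We shall need the Wiener–Hopf factorization for a killed random walk.

**Lemma 2.5** ([11, Chapters XII and XVIII]). *Let $a_j\ge0$ for $j\in\mathbb Z$, with $\sum a_j<1$. Then*

$$1-\sum_ja_j\zeta^j=a\,(1-p(\zeta))(1-h(1/\zeta))\qquad(|\zeta|=1),$$

*where $a>0$, and $p,h$ are power series with nonnegative coefficients such that $p(0)=h(0)=0$ and $p(1),h(1)<1$.*

We now construct the weights of our method. Fix $0<\omega\le\pi/2$. The function $\tan\pi z$ maps the upper half-plane into itself, so we may use the principal power to define

$$\Omega(z)=\frac{(\tan\pi z)^{\omega/\pi}}{\sin\pi z}\qquad(\operatorname{Im}z>0).$$

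This function is $O(e^{-\pi\operatorname{Im}z})$ as $\operatorname{Im}z\to\infty$. Near the real axis it is $O(\operatorname{dist}(z,\frac12\mathbb Z)^{\omega/\pi-1})$, so its boundary singularities are integrable. Moreover,

$$\Omega(z+1)=-\Omega(z),\qquad\Omega(t)>0,\qquad\Omega(-t)=-e^{i\omega}\Omega(t)\qquad(0<t<\tfrac12). \tag{2.5}$$

The entire function $\chi(\nu)=\int_0^{1/2}\Omega(t)e^{i\nu t}dt$ has positive real part for $|\operatorname{Re}\nu|\le\pi$. For $0\le\operatorname{Re}\xi\le2\pi$ and $j\in\mathbb Z$, put

$$m(\xi)=(1-e^{-i\xi})\frac{\chi(\xi-\pi)}{\chi(\pi-\xi)},\qquad m_j=\frac1{2\pi}\int_0^{2\pi}m(\xi)e^{ij\xi}d\xi .$$

**Lemma 2.6.**

(i) *On $[0,2\pi]$ we have $|m(\xi)|=2\sin(\xi/2)$, and the periodic extension of $m$ is $3$-Lipschitz. For $0<\xi\le\pi$,*
$$\frac\pi2-\omega-\frac\xi2\le\arg m(\xi)\le\frac\pi2 .$$

(ii) *The numbers $m_j$ are real and absolutely summable, $\sum m_j=0$ and $m_0\ge1$. Also, $m_j\le0$ for $j\neq0$, and $|m_{-1}|\ge|m_{-2}|\ge\cdots$.*

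*Proof.* (i) For real $\xi$ we have $m(\xi)=(1-e^{-i\xi})e^{-i\beta(\xi)}$, where $\beta(\xi)=2\arg\chi(\pi-\xi)$. For $-\pi\le\nu\le\pi$,

$$\frac{d}{d\nu}\arg\chi(\nu)=\frac{\iint t\cos(\nu(t-s))\,\Omega(t)\Omega(s)\,dt\,ds}{\iint\cos(\nu(t-s))\,\Omega(t)\Omega(s)\,dt\,ds}\in[0,\tfrac12],$$

since the cosine is nonnegative on the domain $(0,\frac12)^2$. Thus $-1\le\beta'\le0$. Clearly $\beta(\pi)=0$.

The function $\Omega(z)e^{i\pi z}$ has period $1$ and vanishes at $i\infty$, so its integral over $(-\frac12,\frac12)$ is zero. By (2.5), this says that $\chi(\pi)=e^{i\omega}\overline{\chi(\pi)}$. Therefore $\beta(0)=\omega$, and $0\le\beta\le\omega$ on $[0,\pi]$. Since $\arg(1-e^{-i\xi})=(\pi-\xi)/2$ and $m(0)=m(2\pi)=0$, assertion (i) follows.

(ii) Let $0\le\operatorname{Re}\xi\le2\pi$ and $s=\operatorname{Im}\xi$. Then

$$|\chi(\pi-\xi)|\ge\int_0^{1/2}\Omega(t)e^{st}\cos\pi t\,dt .$$

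This is at least a positive multiple of $e^{s/4}$, as one sees by integrating over $[\frac14,\frac13]$ if $s\ge0$ and over $[0,\frac14]$ if $s\le0$. Also, $|\chi(\xi-\pi)|=O(\max\{1,e^{-s/2}\})$. Hence $m(\xi)=O(e^{3|s|/4})$ in the strip.

For real $s$, the numbers $\chi(is-\pi)$ and $\chi(\pi-is)$ lie in the open fourth and first quadrants, respectively. Their quotient has negative imaginary part, so $\operatorname{Im}m(is)$ has the sign of $s$. Furthermore, $m(2\pi+is)=\overline{m(is)}$. Moving the contour to the vertical half-lines issuing from $0$ and $2\pi$ gives

$$m_{\pm j}=-\frac1\pi\int_0^\infty|\operatorname{Im}m(\pm is)|\,e^{-js}\,ds\qquad(j\ge1).$$

This proves the claims on signs and monotonicity. A periodic Lipschitz function has an absolutely convergent Fourier series. So $\sum m_j=m(0)=0$, and $2m_0=\sum|m_j|\ge|m(\pi)|=2$. □

Next, fix $0<\delta\le1/4$, and put $\tau=1-\delta$ and $m^\tau(\zeta)=\sum_jm_j\tau^{|j|}\zeta^j$. The function $m^\tau(e^{-i\xi})$ is a Poisson mean of $m$. On the unit circle, Lemma 2.6 gives $|m^\tau|\le2$ and

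$$\operatorname{Re}m^\tau\ge m^\tau(1)=\sum_{j\neq0}|m_j|(1-\tau^{|j|})\ge\delta .$$

Lemma 2.5, applied to $m^\tau/m_0$, yields

$$m^\tau(\zeta)=a_0(1-p(\zeta))(1-h(1/\zeta)),\qquad a_0>0. \tag{2.6}$$

Define $Q$, $\Psi$ and the *weights* $\theta_i=\theta_i(\omega,\delta)$ by

$$Q=\frac{1-p}{1-h},\qquad\Psi(\zeta)=(1-h(\zeta))(1-h(1/\zeta))=\sum_{j\in\mathbb Z}\Psi_j\zeta^j,\qquad\sum_{i\ge0}\theta_i\zeta^i=\frac{Q(\tau)}{Q(\tau\zeta)} .$$

Then $\theta_0=Q(\tau)>0$ and $\sum\theta_i=1$. The purpose of this definition is the identity

$$m^\tau(\zeta)\sum_{i\ge0}\theta_i\tau^{-i}\zeta^i=a_0\theta_0\Psi(\zeta)\qquad(|\zeta|=1). \tag{2.7}$$

**Lemma 2.7.**

(i) *On the unit circle, $\delta^2/4\le\Psi\le4$ and $|\sum\theta_i\tau^{-i}\zeta^i|\le\delta^{-4}$.*

(ii) *We have $\Psi_j=\Psi_{-j}\le0$ for $j\ne0$. The series $\sum\Psi_j\tau^j$ converges absolutely and its sum is nonnegative.*

(iii) *$\theta_0\le10^5\log^2(2/\delta)\,\delta^{1-2\omega/\pi}$.*

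*Proof.* (i) The number $\log a_0$ is the mean of $\log|m^\tau|$ over the circle, so $a_0\le2$. Evaluating (2.6) at $1$ shows that $1-p(1)$ and $1-h(1)$ are at least $\delta/2$. Hence $|1-p|$ and $|1-h|$ lie in $[\delta/2,2]$ on the closed disc. This gives the bounds on $\Psi$, and also $|Q(\tau)/Q(\zeta)|\le16\delta^{-2}\le\delta^{-4}$.

(ii) Write $h=\sum h_j\zeta^j$ and $1/(1-p)=\sum_{i\ge0}u_i\zeta^i$, where $u_i\ge0$. By (2.6),

$$a_0(1-h(1/\zeta))=m^\tau(\zeta)\sum_{i\ge0}u_i\zeta^i. \tag{2.8}$$

Comparing coefficients gives $a_0h_j=\sum_iu_i|m_{-j-i}|\tau^{j+i}$ for $j\ge1$. Thus $h_1\ge h_2\ge\cdots$, and

$$\Psi_j=-h_j+\sum_{i\ge1}h_ih_{i+j}\le-h_j(1-h(1))\le0\qquad(j\ge1).$$

Both series on the right of (2.8) converge absolutely at $\zeta=\tau$, and $m^\tau(\tau)\ge\sum m_j=0$. Hence $h(1/\tau)$ converges and is at most $1$. It follows that $\Psi(\tau)\ge0$.

(iii) On $[-\pi,\pi]$ the Poisson kernel is at most $2\delta/(\delta^2+2\xi^2/\pi^2)$. Since $m$ is $3$-Lipschitz,

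$$|m^\tau(e^{-i\xi})-m(\xi)|\le\frac{3\pi\delta}2\log\Big(1+\frac2{\delta^2}\Big)\le\Delta:=10\,\delta\log\frac2\delta .$$

For $0<\xi\le\pi$, both numbers lie in the right half-plane and $|m(\xi)|\ge2\xi/\pi$. Consequently,

$$\arg m^\tau(e^{-i\xi})\ge\frac\pi2-\omega-\frac\xi2-\pi\min\Big\{1,\frac{2\Delta}\xi\Big\}. \tag{2.9}$$

The function $\log Q=\log(1-p)-\log(1-h)$ vanishes at $0$ and has real Taylor coefficients. By (2.6), its imaginary part on the circle is $\arg m^\tau$. Expanding this imaginary part in a sine series gives

$$\log\frac1{\theta_0}=\frac2\pi\int_0^\pi\arg m^\tau(e^{-i\xi})\,k(\xi)\,d\xi,\qquad k(\xi)=\sum_{j\ge1}\tau^j\sin j\xi=\frac{\tau\sin\xi}{|1-\tau e^{i\xi}|^2}.$$

Here $0\le k(\xi)\le\min\{1/\delta,1/\xi\}$ and $\int_0^\pi k=\log\frac{1+\tau}{1-\tau}\ge\log\frac1\delta$. Inserting (2.9), we get

$$\log\frac1{\theta_0}\ge\Big(1-\frac{2\omega}\pi\Big)\log\frac1\delta-1-2\Big(2+\log\frac{2\Delta}\delta\Big).$$

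Since $400e^5<10^5$, this proves (iii). □

For a sequence $(z_n)_{n\ge0}$ we write

$$\|z\|_N=\Big(\sum_{n=0}^N\tau^{-2n}\|z_n\|^2\Big)^{1/2},\qquad(\theta*z)_n=\sum_{i=0}^n\theta_iz_{n-i}.$$

Lemma 2.7(i) and Parseval's identity give

$$\|\theta*z\|_N\le\delta^{-4}\|z\|_N,\qquad\sum_i|\theta_i|\le\delta^{-5},\qquad\Big\|\Big(\sum_{i>n}\theta_i\Big)_{n\ge0}\Big\|_N\le\delta^{-5}. \tag{2.10}$$

For the last bound, write $\tau^{-n}\sum_{i>n}\theta_i=\sum_{j\ge1}\tau^j(\theta_{n+j}\tau^{-n-j})$ and use the triangle inequality.

## 3. Main results

We first describe a procedure which halves the residual of (2.1). It generates auxiliary inclusions of the form

$$0\in Fz+rz+Dz,\qquad Fz=s^{-1}A(sz+a)-y,\quad D=s^{-1}B,$$

where $r,s>0$ and $a,y\in H$ are known. We call such an inclusion an *$r$-problem*. The *residual* of a pair $(z,b)\in\operatorname{gra}D$ is $\|Fz+rz+b\|$. Note that $W(F)=W(A)$ and that (2.1) is a $\mu$-problem.

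**Algorithm 3.1.** Multilevel inertial method.

**Initialization:** Take $0<\mu\le1/4$, $v\in H$ and a pair in $\operatorname{gra}B$. Define $\ell,M,q$ by (2.3). A *profile* is a sequence $\omega_0\ge\dots\ge\omega_{M-1}$ with values in the grid $\{\pi i/(2M):1\le i\le M\}$. For each profile and $0\le j<M$, put

$$\delta_j=10^{-8}\ell^{-2}q^{-\sigma(\omega_j)},\qquad n_j=\Big\lceil\frac{20}{\delta_j}\log\frac1{\mu\delta_j}\Big\rceil,\qquad k_j=\Big\lceil71\log_2\frac1{\mu\delta_j}\Big\rceil .$$

The profile determines routines $S_0,\dots,S_M$. Each receives an $r$-problem and a pair $(z,b)\in\operatorname{gra}D$, and returns a new pair.

**Routine $S_M$:** With $\lambda=1/(9r)$, perform twelve times the update

$$z^+=J_{\lambda D}\big(z-\lambda(Fz+rz)\big),\qquad b^+=\lambda^{-1}(z-z^+)-Fz-rz .$$

**Routine $S_j$, $j<M$:** Let $\delta=\delta_j$ and $\theta_i=\theta_i(\omega_j,\delta_j)$. Set $z_n=z$ for $n<0$. For $n=0,\dots,n_j$, consider the following inclusion for the unknown $z_n$:

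$$\begin{cases}x_n=\displaystyle\sum_{i\ge0}\theta_iz_{n-i},\\[2mm] 0\in Fx_n+\dfrac r2x_n+Dz_n+\dfrac r{4\delta}\big(z_n-(1-2\delta)z_{n-1}\big).\end{cases} \tag{3.1}$$

After division by $\theta_0$, this is an $r'$-problem with

$$r'=\frac r2+\frac r{4\delta\theta_0}. \tag{3.2}$$

Apply $S_{j+1}$ to it $k_j$ times in succession, starting from $(z,b/\theta_0)$, and call the result $(z_n,b_n/\theta_0)$. At the end, return $(z_{n_j},b_{n_j})$.

**Selection:** Go through the profiles in increasing order of $\prod_j(n_j+1)k_j$. For each of them, apply $S_0$ to (2.1) and the initial pair. Return the first result whose residual is at most half the initial residual.

The second line of (3.1) is an implicit Halpern step with weight $2\delta$, the anchor being absorbed in $F$. The first line can be inverted to read

$$z_n=x_n+\sum_{i\ge0}\beta_i(x_{n-i}-x_{n-i-1}),\qquad\beta_0=\theta_0^{-1}-1 .$$

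So the backward operator acts at an inertial extrapolation of the points at which the forward operator acts. By Lemma 2.7(iii), $\beta_0$ is large and positive if $\omega_j<\pi/2$ and $\delta$ is sufficiently small.

For the gradient of a convex function, cyclic monotonicity gives $\sum\langle x_n-x_{n-1},Cx_n\rangle\ge0$ along closed paths. The next lemma replaces this inequality when $C$ is not a gradient.

**Lemma 3.2.** *Let $0<\omega\le\pi/2$, and let $C:H\to H$ be Lipschitz with $W(C)\subset\Sigma_\omega$ and $C0=0$. Then every finitely supported sequence $(x_n)_{n\in\mathbb Z}$ in $H$ satisfies*

$$\sum_{n,k}m_{n-k}\langle x_k,Cx_n\rangle\ge0. \tag{3.3}$$

*Proof.* Let $V$ be the span of the $x_n$, and put $\hat x(\xi)=\sum x_ne^{-in\xi}$. We may assume that the support lies in $\{0,\dots,N-1\}$. Below, sums over $\xi$ run through the points $2\pi j/N$ with $1\le j<N$. It suffices to prove, for all large $N$, that

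$$\sum_{n=0}^{N-1}\Big\langle\frac1N\sum_\xi m(\xi)\hat x(\xi)e^{in\xi},\,Cx_n\Big\rangle\ge0. \tag{3.4}$$

Indeed, only indices in the support contribute, and the Riemann sums converge to $\sum_km_{n-k}x_k$. In proving (3.4) we shall not use $C0=0$. By Remark 2.2, we may therefore suppose that $C:V\to V$ is smooth and that its Jacobians have numerical range in $\Sigma_\omega$.

Define a holomorphic function on the upper half-plane, with values in the complexification of $V$, by

$$\varphi(z)=i\,\Omega(z)\sum_\xi d_\xi e^{i(\xi-\pi)z},\qquad d_\xi=\frac{(1-e^{-i\xi})\hat x(\xi)}{N\sin\omega\;\chi(\pi-\xi)} .$$

It has period $N$ and decays exponentially at $i\infty$. Its primitives are therefore $N$-periodic and bounded. They extend continuously to the real axis, because the singularities of $\Omega$ are integrable. Let $X$ be the real part of a primitive. Writing $z=t+iy$, we have $\varphi=\partial_tX-i\partial_yX$.

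For $n\in\mathbb Z$ and real $t$,

$$\varphi(n+t)=i\,\Omega(t)\sum_\xi d_\xi e^{in\xi}e^{i(\xi-\pi)t}.$$

The last sum is real, since $d_{2\pi-\xi}=\overline{d_\xi}$. Hence (2.5) yields the following.

(a) On $(n,n+\frac12)$ we have $\operatorname{Re}\varphi=0$, and
$$\int_n^{n+1/2}\operatorname{Re}(e^{-i\omega}\varphi)\,dt=\sin\omega\sum_\xi d_\xi e^{in\xi}\chi(\xi-\pi)=\frac1N\sum_\xi m(\xi)\hat x(\xi)e^{in\xi}.$$

(b) On $(n-\frac12,n)$ we have $\operatorname{Re}(e^{-i\omega}\varphi)=0$, and, with indices taken modulo $N$,
$$\int_{n-1/2}^n\operatorname{Re}\varphi\,dt=\sin\omega\sum_\xi d_\xi e^{in\xi}\chi(\pi-\xi)=x_n-x_{n-1}.$$

Thus the additive constant in $X$ can be chosen so that $X=x_n$ on $[n,n+\frac12]$ for every $n$.

Put $U=C(X)$. Then $C'(X)\varphi=\partial_tU-i\partial_yU$. Since $\varphi$ is holomorphic,

$$(\partial_t+i\partial_y)\langle\varphi,U\rangle=\langle\varphi,C'(X)\varphi\rangle\in\Sigma_\omega .$$

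Integrate this over $[0,N]\times[\epsilon,\infty)$, and let $\epsilon\to0$ by dominated convergence. As $\Sigma_\omega$ is a closed convex cone, we obtain

$$-i\int_0^N\langle\varphi(t),U(t)\rangle\,dt\in\Sigma_\omega .$$

Every $w\in\Sigma_\omega$ satisfies $\operatorname{Re}(ie^{-i\omega}w)\ge0$. Therefore

$$\int_0^N\big\langle\operatorname{Re}(e^{-i\omega}\varphi(t)),U(t)\big\rangle\,dt\ge0 .$$

The intervals in (b) contribute nothing. On the intervals in (a) we have $U=Cx_n$. This is (3.4). □

The next lemma shows that the recursion (3.1) is exponentially stable for every maximal monotone $D$.

**Lemma 3.3.** *Let $C$ be as in Lemma 3.2, and let $D$ be maximal monotone with $0\in D0$. Let $0<\delta\le1/4$, $\kappa>0$ and $\theta_i=\theta_i(\omega,\delta)$. Given $(z_n,b_n)\in\operatorname{gra}D$ for $0\le n\le N$, put $z_{-1}=0$ and*

$$f_n=C\big((\theta*z)_n\big)+b_n+\frac\kappa{2\delta}\big(z_n-(1-2\delta)z_{n-1}\big).$$

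*Then $\|z\|_N\le\Lambda\|f\|_N$, where $\Lambda=8/(\kappa\delta)$.*

*Proof.* We prove the estimate

$$\|z\|_N\le\Lambda\|f+sz\|_N \tag{3.5}$$

for every $s\ge0$. Let $L$ be a Lipschitz constant of $C$.

*Step 1: infinite sequences.* Suppose that $N=\infty$ and that $z$ and $f$ have finite weighted norms. For $n\ge0$, put

$$Z_n=\tau^{-n}z_n,\quad X_n=\tau^{-n}(\theta*z)_n,\quad U_n=\tau^{-n}C(\tau^nX_n),\quad V_n=\tau^{-n}b_n,$$

and extend these sequences by zero to $n<0$. All four are square summable. We claim that

$$\sum_{n,k}m_{n-k}\tau^{|n-k|}\langle X_k,U_n\rangle\ge0. \tag{3.6}$$

By truncation, it suffices to treat a finitely supported $X$. Apply Lemma 3.2 to the sequence which equals $\tau^nX_n$ for $n\ge j$ and $0$ for $n<j$. Multiply by $(1-\tau^2)\tau^{-2j}$ and sum over $j\in\mathbb Z$. Since $\tau^{n+k-2\min\{n,k\}}=\tau^{|n-k|}$, this gives (3.6). By (2.7), inequality (3.6) becomes

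$$\sum_{n,k}\Psi_{n-k}\langle Z_k,U_n\rangle\ge0. \tag{3.7}$$

The monotonicity of $D$ gives $\langle Z_n,V_n\rangle\ge0$ and

$$\langle Z_k,V_n\rangle+\langle Z_n,V_k\rangle\le\tau^{n-k}\langle Z_n,V_n\rangle+\tau^{k-n}\langle Z_k,V_k\rangle .$$

By Lemma 2.7(ii), it follows that

$$\sum_{n,k}\Psi_{n-k}\langle Z_k,V_n\rangle\ge\Big(\sum_j\Psi_j\tau^j\Big)\sum_n\langle Z_n,V_n\rangle\ge0. \tag{3.8}$$

Let $Y_n=\tau^{-n}(f_n+sz_n)$. Taking Fourier series, with $\zeta=e^{-i\xi}$, we have

$$\hat Y=\hat U+\hat V+\Big[s+\frac\kappa{2\delta}\Big(1-\frac{1-2\delta}\tau\zeta\Big)\Big]\hat Z .$$

The bracket has real part at least $\kappa/2$, because $1-2\delta\le\tau^2$. Hence (3.7) and (3.8) imply

$$\frac\kappa2\int\Psi\|\hat Z\|^2d\xi\le\operatorname{Re}\int\Psi\langle\hat Z,\hat Y\rangle\,d\xi .$$

The Cauchy–Schwarz inequality and the bounds $\delta^2/4\le\Psi\le4$ now give (3.5) with $N=\infty$.

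*Step 2: finite sequences.* Call $s\ge0$ *good* if (3.5) holds for all finite $N$ and all sequences with some finite constant in place of $\Lambda$, independent of $N$ and of the sequence.

If $s$ is good, then the constant can be taken to be $\Lambda$. To see this, extend a given finite sequence by solving $f_n+sz_n=0$ successively for $n>N$. This is possible because $\theta_0>0$, so each step is a maximal monotone and strongly monotone inclusion. Since $s$ is good, the extended sequence has finite weighted norm. Step 1 then applies.

All large $s$ are good. Indeed, pairing $f_n+sz_n$ with $\tau^{-2n}z_n$, summing and using (2.10) gives

$$(s-L\delta^{-4})\|z\|_N\le\|f+sz\|_N .$$

Finally, if $s$ is good, $s'\ge0$ and $|s-s'|\le1/(2\Lambda)$, then

$$\|z\|_N\le\Lambda\|f+s'z\|_N+\tfrac12\|z\|_N,$$

so $s'$ is good. Thus every $s\ge0$ is good. □

From now on, $K$ is admissible and $A$ is Lipschitz with $W(A)\subset K$. Put $r_j=\mu q^j$, so that $r_0=\mu$ and $r_M=1$. We say that a profile *fits* $K$ if

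$$K+r_j/2\subset\Sigma_{\omega_j}\qquad(0\le j<M).$$

**Lemma 3.4.** *If the profile fits $K$, then for $0\le j\le M$ the routine $S_j$ at least halves the residual of every $r$-problem with $r\ge r_j$.*

*Proof.* Let $j=M$. The mapping $G=F+rI$ is $r$-strongly monotone and $3r$-Lipschitz, so $I-\lambda G$ has Lipschitz constant at most $\sqrt{8/9}$. Since $z=J_{\lambda D}(z+\lambda b)$, we have $\|z-z^+\|\le\lambda\|Gz+b\|$. Also,

$$\lambda(Gz^++b^+)=(I-\lambda G)z-(I-\lambda G)z^+ .$$

Thus twelve updates multiply the residual by at most $(8/9)^6<1/2$.

Now let $j<M$, and assume the assertion for $j+1$. Write

$$\delta=\delta_j,\qquad N=n_j,\qquad\eta=\mu\delta\le\tfrac1{16},\qquad\kappa=\tfrac r2,\qquad C=F+\kappa I .$$

We have $\log(2/\delta)\le12\ell$ and $2-2\omega_j/\pi=1/\sigma(\omega_j)\ge1$. So Lemma 2.7(iii) gives

$$4\delta\theta_0\le4\cdot10^5\cdot144\,\ell^2\cdot10^{-8}\ell^{-2}q^{-1}\le q^{-1}.$$

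By (3.2), $r'\ge r_{j+1}$. Hence the induction hypothesis applies to every subproblem (3.1).

Since $\delta\le-\log\tau\le\frac43\delta$ and $20\log\frac1\eta\le N\delta\le21\log\frac1\eta$, we have

$$\tau^N\le\eta^{20},\qquad\tau^{2N}\ge\eta^{56},\qquad2^{-k_j}\le\eta^{71}. \tag{3.9}$$

The mapping $C$ satisfies $W(C)\subset\Sigma_{\omega_j}$ and has Lipschitz constant $L=2+r/2\le3r/\mu$. Therefore

$$L_1:=L\delta^{-5}+\frac\kappa{2\delta}\le\eta^{-6}r .$$

Let $z^*$ solve the $r$-problem, and put $b^*=-Cz^*-\kappa z^*$. Let $\varrho$ be the residual of the initial pair $(z,b)$. By strong monotonicity, $\|z-z^*\|\le\varrho/r$. The error made in (3.1) is

$$e_n=Cx_n+b_n+\frac\kappa{2\delta}\big(z_n-(1-2\delta)z_{n-1}\big).$$

We show by induction on $n\le N$ that

$$\|e_n\|\le\tau^{2n}\varrho. \tag{3.10}$$

For $n=0$, the initial pair has error of norm $\varrho$ in (3.1), so (3.10) holds.

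Assume (3.10) up to the index $n$. For $0\le k\le n$ we have

$$x_k-z^*=\big(\theta*(z_\bullet-z^*)\big)_k+\Big(\sum_{i>k}\theta_i\Big)(z-z^*).$$

Apply Lemma 3.3 to $C(z^*+\cdot)-Cz^*$, $D(z^*+\cdot)-b^*$ and the pairs $(z_k-z^*,b_k-b^*)$. The sequence $f$ in that lemma differs from $e$ in two ways: the last term above is omitted from the argument of $C$, and $z_{-1}-z^*$ is replaced by $0$. By (2.10),

$$\|f\|_n\le\|e\|_n+L_1\|z-z^*\|\le\delta^{-1}\varrho+\eta^{-6}\varrho\le2\eta^{-6}\varrho .$$

Lemma 3.3 and (2.10) now give

$$\|z_\bullet-z^*\|_n\le\eta^{-8}\varrho/r,\qquad\|x_\bullet-z^*\|_n\le\eta^{-12}\varrho/r. \tag{3.11}$$

If $n<N$, then the initial pair, inserted in (3.1) at the index $n+1$, has error of norm at most

$$\varrho+L_1\max_{k\le n}\|z_k-z\|\le\varrho+2\eta^{-14}\varrho\le\eta^{-15}\varrho .$$

After $k_j$ halvings, (3.9) gives $\|e_{n+1}\|\le\eta^{56}\varrho\le\tau^{2N}\varrho$. This proves (3.10), and hence also (3.11) with $n=N$.

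Finally,

$$Fz_N+rz_N+b_N=e_N+(Cz_N-Cx_N)-\frac{\kappa(1-2\delta)}{2\delta}(z_N-z_{N-1}).$$

By (3.9)–(3.11), the norm of this vector is at most

$$\tau^{2N}\varrho+3L_1\eta^{-12}\tau^N\varrho/r\le\eta^{-19}\tau^N\varrho\le\varrho/2 .$$

This completes the proof. □

**Theorem 3.5.** *Let $K$ be admissible, let $A:H\to H$ be Lipschitz with $W(A)\subset K$, and let $B$ be maximal monotone. Let $0<\mu\le1/4$ and $v\in H$. From any $(z,b)\in\operatorname{gra}B$, Algorithm 3.1 produces $(z',b')\in\operatorname{gra}B$ with*

$$\|Az'+b'+\mu(z'-v)\|\le\tfrac12\|Az+b+\mu(z-v)\| .$$

*The number of oracle calls is at most $\mathcal E(\mu)^c\min\{I_K(\mu),N_K(\mu)\}$.*

*Proof.* Put $s_j=r_j/(2M)$, and let $\omega_j$ be the least grid value which is at least $\alpha_K(s_j)$. This is a profile, because $\alpha_K$ is nonincreasing.

It fits $K$. Indeed, if $w\in K$ and $|w|\ge s_j$, then $|\arg(w+r_j/2)|\le|\arg w|\le\omega_j$. If $|w|<s_j$, then $|\arg(w+r_j/2)|\le2s_j/r_j=1/M\le\omega_j$. By Lemma 3.4, this profile passes the selection test.

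Since $\sigma'\le2/\pi$, we have $\sigma(\omega_j)\le\sigma(\alpha_K(s_j))+1/M$. Therefore

$$\sum_{j=0}^{M-1}\sigma(\omega_j)\log q\le\log q+\sum_{j=0}^{M-1}\int_{s_j/q}^{s_j}\sigma(\alpha_K(r))\frac{dr}r\le\log\big(2Mq^2I_K(\mu)\big).$$

For any profile, the routine $S_0$ makes $24\prod_j(n_j+1)k_j$ oracle calls, and $(n_j+1)k_j\le c\,\ell^4q^{\sigma(\omega_j)}$. The profile just constructed thus costs at most

$$48M(c\,\ell^4)^Mq^2I_K(\mu).$$

There are $\binom{2M-1}M\le4^M$ profiles. Those tried before this one cost no more, and each residual test needs at most two further calls. By (2.3), the total is at most $\mathcal E(\mu)^cI_K(\mu)$. Lemma 2.4(ii) gives the bound in terms of $N_K$. □

To solve (1.1), start from

$$z^0=J_B(v-Av),\qquad b^0=v-Av-z^0 .$$

For $i=2,3,\dots$, let $(z^i,b^i)$ be the result of $2i+2$ successive applications of Algorithm 3.1 with $\mu=2^{-i}$, beginning with $(z^0,b^0)$. This procedure uses only $v$ and the two oracles.

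**Theorem 3.6.** *Let $K$ be admissible, let $A:H\to H$ be Lipschitz with $W(A)\subset K$, and let $B$ be maximal monotone. Assume that $\Gamma\neq\emptyset$. Then $z^i\to P_\Gamma v$ strongly. For every $0<\varepsilon\le1/4$, a pair with $b^i\in Bz^i$ and*

$$\|Az^i+b^i\|\le\varepsilon\operatorname{dist}(v,\Gamma)$$

*is produced within the first $\mathcal E(\varepsilon)^c\min\{I_K(\varepsilon),N_K(\varepsilon)\}$ oracle calls.*

*Proof.* Put $\bar x=P_\Gamma v$ and $R=\|v-\bar x\|$. Since $\bar x=J_B(\bar x-A\bar x)$ and $A$ is $2$-Lipschitz, we have $\|z^0-\bar x\|\le3R$ and $\|z^0-v\|\le4R$. For $\mu=2^{-i}$, the initial residual of (2.1) is therefore

$$\|Az^0-Av-(1-\mu)(z^0-v)\|\le12R .$$

After $2i+2$ halvings it is at most $3\mu^2R$. By (2.2), $\|z^i-x_\mu\|\le3\mu R$, which proves strong convergence. Moreover,

$$\|Az^i+b^i\|\le3\mu^2R+\mu(3\mu R+R)\le3\mu R .$$

Choose $i$ with $\varepsilon/6<2^{-i}\le\varepsilon/3$. Up to this index, Algorithm 3.1 has been run $O(i^2)$ times, always with $\mu>\varepsilon/6$. In each run, $I_K(\mu)\le6I_K(\varepsilon)$ and $\mathcal E(\mu)\le\mathcal E(\varepsilon)^c$. Theorem 3.5 and Lemma 2.4(ii) complete the proof. □

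By Lemma 2.4(ii), $N_K(\varepsilon)\ge\varepsilon^{-1/2}\mathcal E(\varepsilon)^{-c}$. Hence $\mathcal E(\varepsilon)^c=N_K(\varepsilon)^{o(1)}$ uniformly in $K$, as stated in (1.2).

We turn to lower bounds. A *deterministic method with $n$ evaluations* chooses each of its $n$ query points, and then its output $x$, as an arbitrary function of the values of $A$ received so far.

**Theorem 3.7.** *Let $\dim H=\infty$, let $K$ be admissible, and take $B=0$ and $v=0$. Fix a deterministic method with $n$ evaluations, and let $0<\mu,\varepsilon\le1$.*

(i) *There is a continuous affine $A$ with $W(A)\subset K$ and $\|A0\|=1$ for which*
$$\|Ax+\mu x\|\ge e^{-n/N_K(\mu)}.$$

(ii) *If $n+1\le N_K(\varepsilon)/9$, then there is a continuous affine $A$ with $W(A)\subset K$ and $\Gamma\ne\emptyset$ for which*
$$\|Ax\|>\varepsilon\operatorname{dist}(0,\Gamma).$$

*Proof.* In case (i), let $\mathcal P$ consist of the real polynomials of degree at most $n$ with $P(-\mu)=1$. In case (ii), let it consist of those of degree at most $n+1$ with $P(0)=0$ and $P'(0)=1$. Let $P_0$ minimize $\max_K|P|$ over $\mathcal P$, and call the minimum $\varrho$.

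In case (i), (2.4) gives $\varrho\ge e^{-n/N_K(\mu)}$. In case (ii), Cauchy's estimate on $|z|=3\varepsilon$, together with (2.4) and Lemma 2.4(i), gives

$$1\le\frac\varrho{3\varepsilon}e^{9(n+1)g_K(-\varepsilon)}\le\frac{e\varrho}{3\varepsilon},$$

so $\varrho>\varepsilon$.

Consider the gradients at $P_0$ of the convex functions $\mathcal P\ni P\mapsto|P(w)|^2$, where $w\in K$ and $|P_0(w)|=\varrho$. Their convex hull contains $0$, since otherwise a small perturbation of $P_0$ would lower the maximum. Thus there is a finitely supported probability measure $\nu$ on these points such that $P_0$ minimizes $\int|P|^2d\nu$. In other words,

$$\|P\|_{L^2(\nu)}\ge\varrho\qquad(P\in\mathcal P). \tag{3.12}$$

Regard the complex space $L^2(\nu)$ as a real Hilbert space. Multiplication by $w$ is a normal operator $T$ whose complex eigenvalues lie in $K$. Let $\psi(w)=1$ in case (i) and $\psi(w)=w$ in case (ii). Let $E$ be the real span of $\psi,T\psi,T^2\psi,\dots$, and let $\psi_1,\dots,\psi_d$ be the basis of $E$ obtained by orthonormalizing this sequence. For a linear isometry $U:E\to H$, define

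$$Ax=U(TU^*x-\psi).$$

Since $0\in K$, we have $W(A)\subset K$.

Denote the queries by $x_1,\dots,x_n$ and the output by $x_{n+1}=x$. We choose $U$ while the method runs. Take $U\psi_j$ to be a unit vector orthogonal to $U\psi_1,\dots,U\psi_{j-1}$ and to all $x_i$ with $i\le\min\{j,n+1\}$. Then $U^*x_j$ lies in the span of the $\psi_i$ with $i<j$. Hence $Ax_j$ depends only on the vectors $U\psi_i$ with $i\le j$, and the construction is consistent. At the end, $U^*x=S(T)\psi$ for a real polynomial $S$ of degree less than $n$.

In case (i), $-U^*(Ax+\mu x)=1-(w+\mu)S(w)$, which belongs to $\mathcal P$. So (3.12) proves the claim.

In case (ii), $-U^*Ax=w-w^2S(w)$ belongs to $\mathcal P$, so $\|Ax\|>\varepsilon$. All functions in $E$ vanish at $w=0$. Hence $T$ is injective on $E$, and therefore invertible. The function $T^{-1}\psi$ is the indicator of $\{w\ne0\}$. Thus $UT^{-1}\psi$ is a zero of $A$ of norm at most $1$. □

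## 4. Applications

### 4.1. Application to strongly monotone inclusions

Let $K\subset\mathbb C$ be any compact convex set which is symmetric about the real axis and satisfies $\mu_0:=\min_K\operatorname{Re}w>0$. Put $L=\max_K|w-\mu_0|$. The classical optimal convergence factor for linear equations with numerical range in $K$ is $e^{-g_K(0)}$. The following is its global nonlinear counterpart.

**Theorem 4.1.** *Suppose that $L\ge4\mu_0$. Let $A$ be Lipschitz with $W(A)\subset K$, let $B$ be maximal monotone, and let $0<\varepsilon\le1/2$. Knowing only $\mu_0$ and $L$, one can reduce the residual $\|Az+b\|$ of any pair in $\operatorname{gra}B$ by the factor $\varepsilon$ with at most*

$$\mathcal E(\mu_0/L)^c\,\frac{\log(1/\varepsilon)}{g_K(0)}$$

*oracle calls. If $\dim H=\infty$, every deterministic method needs at least $\log(1/\varepsilon)/g_K(0)$ calls in the worst case, even for affine $A$ and $B=0$.*

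*Proof.* By symmetry and convexity, $\mu_0\in K$. Hence $K'=(K-\mu_0)/L$ is admissible, and $g_{K'}(-\mu_0/L)=g_K(0)$. Problem (1.1) is (2.1) for the operators $(A-\mu_0I)/L$ and $B/L$, with $\mu=\mu_0/L$ and $v=0$. Apply Theorem 3.5 repeatedly, and use Theorem 3.7(i) for the lower bound. □

### 4.2. Application to fixed point problems

Let $T:H\to H$ be nonexpansive, and put $K_T=\operatorname{conv}\big(W(\tfrac12(I-T))\cup\{0,1\}\big)$. Theorem 3.6 with $A=\frac12(I-T)$ and $B=0$ gives the following.

**Theorem 4.2.** *There is a method, using only an anchor $v$ and evaluations of $T$, with the following property. For every nonexpansive $T:H\to H$ which has a fixed point, it converges strongly to $P_{\operatorname{Fix}T}v$. For every $0<\varepsilon\le1/4$, it finds $x$ with $\|x-Tx\|\le2\varepsilon\operatorname{dist}(v,\operatorname{Fix}T)$ within $\mathcal E(\varepsilon)^cN_{K_T}(\varepsilon)$ evaluations.*

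### 4.3. Application to the role of inertia

Let $\dim H=\infty$ and let $K$ be admissible. Denote by $\mathcal C_K(\varepsilon)$ the least number of oracle calls with which a deterministic method can guarantee $\operatorname{dist}(0,Ax+Bx)\le\varepsilon\operatorname{dist}(v,\Gamma)$ for all solvable problems (1.1) with $W(A)\subset K$. Theorems 3.6 and 3.7(ii) and Lemma 2.4(ii) yield, for $\varepsilon$ below an absolute constant,

$$\log\mathcal C_K(\varepsilon)=\int_\varepsilon^1\frac{\pi}{2\pi-2\alpha_K(r)}\,\frac{dr}r+O\Big(\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big). \tag{4.1}$$

The error term is uniform in $K$. For a fixed $K$, it follows that $\log\mathcal C_K(\varepsilon)/\log(1/\varepsilon)\to\sigma(\alpha_K(0+))$. So the general bound $O(1/\varepsilon)$ can be improved by a power of $\varepsilon$ exactly when $K$ has a corner at the origin, that is, when $\alpha_K(0+)<\pi/2$.

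**Remark 4.3.** The preference of [24] for forward momentum is justified in the following sense. Momentum in the reversed direction, with a coefficient in $[0,1]$, forms a convex combination of earlier points, and so does Halpern anchoring. Consider any scheme built from convex combinations and forward-backward steps with step sizes in $(0,2]$.

Let $0<\varepsilon\le1/4$. Take $H=\mathbb R$, $Ax=2\varepsilon(x-1)$ and $B=0$, and let all initial points be $0$. After $n$ forward steps, every generated point satisfies $1-x\ge(1-4\varepsilon)^n$. The inequality $|Ax|\le\varepsilon$ therefore requires $n\ge1/(8\varepsilon)$. Yet $W(A)\subset[0,1]$, and for this set (4.1) gives $\varepsilon^{-1/2+o(1)}$.

## 5. Examples

Because (4.1) is uniform, the set $K$ may depend on $\varepsilon$. The following examples are analytic, and $\asymp$ denotes equality up to absolute constant factors.

**Example 5.1** (Small curl). Let $A$ be monotone, $1$-Lipschitz and Gâteaux differentiable. Suppose that the skew-symmetric part of $A'(x)$ has norm at most $d\le1$ for all $x$. Then we may take

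$$K=\{w:\operatorname{Re}w\ge0,\ |w|\le1,\ |\operatorname{Im}w|\le d\}.$$

Here $\alpha_K(r)=\arcsin\min\{1,d/r\}$, and so

$$I_K(\varepsilon)\asymp\frac{\sqrt{d+\varepsilon}}\varepsilon .$$

In the strongly monotone setting, with $\mu$ in place of $\varepsilon$, this order was obtained for saddle point problems in [29], with only logarithmic losses. We need no saddle structure and allow any maximal monotone $B$.

If the gradient part and a monotone $d$-Lipschitz remainder can be evaluated separately, the order improves to $\mu^{-1/2}+d/\mu$ [16]. Theorem 3.7(i) shows that, in infinite dimensions, deterministic methods which evaluate only $A$ cannot achieve this improvement.

**Example 5.2** (Ellipses). Let $K=\{s+it:t^2\le4d^2s(1-s)\}$ with $0<d\le1/2$. Then $\sin\alpha_K(r)\le2d/\sqrt r$ for all $r$, while $\cos\alpha_K(r)\le r/(3d^2)$ for $r\le d^2$. Hence

$$I_K(\mu)\asymp\frac{\sqrt{d^2+\mu}}\mu .$$

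In particular, if $d\le\sqrt\mu$, then each halving of the residual of (2.1) costs at most $\mu^{-1/2-o(1)}$ calls. Acceleration for thin ellipses was proved in [3] near a solution of a smooth equation. Under the assumption on the numerical range, Theorem 3.5 makes it global and extends it to inclusions.

**Example 5.3** (Two scales). Let $0\le\omega'<\omega\le\pi/2$ and $0<d<1$. Let $K$ be the convex hull of

$$\{w\in\Sigma_\omega:|w|\le d\}\cup\{w\in\Sigma_{\omega'}:|w|\le1\}.$$

Then $\alpha_K(r)=\omega$ for $r\le d$, and $\omega'\le\alpha_K(r)\le\omega'+\arcsin(d/r)$ for $r>d$. For $\varepsilon\le d$, we obtain

$$I_K(\varepsilon)\asymp d^{-\sigma(\omega')}\,(d/\varepsilon)^{\sigma(\omega)} .$$

For $\omega'=0$, $\omega=\pi/3$ and $d=\sqrt\varepsilon$, the complexity is $\varepsilon^{-5/8+o(1)}$. Enclosing $K$ in a single sector with vertex $0$, or in a horizontal strip as in Example 5.1, gives only $\varepsilon^{-3/4+o(1)}$. The shape of $K$ at intermediate scales therefore affects the exponent.

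## 6. Conclusions

In infinite-dimensional Hilbert spaces, the deterministic oracle complexity of the monotone Lipschitz inclusion (1.1) is determined, up to a subpolynomial factor, by the Green function of a convex set containing the numerical range of $A$. One strongly convergent inertial method attains this complexity for all admissible sets and all maximal monotone operators $B$.

The method establishes a complexity bound and is not proposed for practical use. Its constants are large, and we count neither the arithmetic operations nor the computation of the weights, which depend only on $\omega$ and $\delta$. We do not know whether the factor $\mathcal E(\varepsilon)^c$ can be replaced by a constant, or whether a single-loop method can attain (1.2). An analogue for Bregman distances in the Banach space setting of [24] also remains open.
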